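# Dilute: Logarithmic Redundancy in One-Round Byzantine Gradient Aggregation Is Avoidable Exactly for Quasi-Analytic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

DETOX protects distributed training against a constant fraction of Byzantine nodes by computing every gradient $\Theta(\log p)$ times, where $p$ is the number of nodes. With $N$ gradient evaluations, its squared error is of order $(\log p)/N$, against $1/N$ without faults. We determine when this logarithm can be removed by a one-round scheme that treats the gradient as a black box but may evaluate it on synthetic inputs. As in DETOX, the Byzantine set is fixed before the server's random choices.

We construct a scheme, Dilute, with squared error $O(1/N)$ whenever the per-sample gradient is analytic in the sample, with known derivative bounds. It tolerates any fixed Byzantine fraction below $1/2$. Each node returns one averaged gradient, computed to $O(\log N)$ bits on average.

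We then classify the Denjoy–Carleman smoothness classes. If a class is not quasi-analytic, every one-round scheme has worst-case squared error $\Omega((\log p)/N)$, however it encodes the data. If it is quasi-analytic, Dilute achieves $o((\log p)/N)$, and no fixed faster rate holds for all such classes.

## 1 Introduction

In distributed training, a parameter server (PS) estimates the gradient of a loss from the reports of $p$ compute nodes. Some nodes may be Byzantine, so that their reports are arbitrary. Robust aggregation limits the damage, but it leaves an error that does not shrink as nodes are added at a fixed Byzantine fraction [2].

Rajput, Wang, Charles and Papailiopoulos [1] removed this error floor with DETOX. Their PS splits the nodes into random groups of logarithmic size, gives each group one batch, and takes a vote in each group. The estimate is as accurate as a fault-free average over the distinct samples used. However, $N$ evaluations cover only about $N/\log p$ distinct samples.

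The vote is a repetition code, so one may ask for a code of constant rate. Such codes exist when the gradient is a polynomial of fixed degree in the sample [7]. For other losses one can first approximate by a polynomial. Even for an analytic loss, a bias below $N^{-1/2}$ generally needs degree about $\log N$, and the logarithm returns.

**Our contributions.** We show that the smoothness of the gradient, as a function of the sample, decides whether the logarithm is needed. The results concern one-round schemes with black-box access to the gradient, and cost is measured in gradient evaluations.

Our scheme, Dilute, keeps the random groups and the single message per node of DETOX. Its nodes work on small multiples of linear combinations of samples. From their answers, the PS decodes the first $D$ Taylor terms of the gradient at a cost of $O(D)$ evaluations per sample. Most groups use a small $D$, and a few use larger degrees to correct the bias. Replication is used only for a small final residual.

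For a fixed Byzantine fraction in $(0,1/2)$, we obtain the following classification (Theorem 6). The redundancy is $N$ times the optimal squared error.

| Smoothness class of the gradient | Optimal redundancy |
|---|---|
| analytic | $\Theta(1)$ |
| quasi-analytic | $o(\log p)$, with no fixed faster rate in general |
| not quasi-analytic (for example, Gevrey) | $\Theta(\log p)$ |

In the analytic case, a variant also withstands an adversary that chooses its nodes after seeing the assignment. It uses $O(\log\log N)$ messages per node and higher precision, and it needs $\log N$ to be at most a small multiple of $p$ (Corollary 5).

These results are theoretical, and we report no experiments. The constant in the analytic case is exponential in the inverse radius of analyticity, and we do not claim a practical speedup.

**Related work.** DRACO [3] recovers a batch gradient exactly from $2q+1$ copies, where $q$ is the number of Byzantine nodes. ByzShield [4] addresses the weakness of DETOX against an adversary that chooses its nodes knowing the groups. Other methods reduce replication through further rounds or through computation at the PS [5, 6]. Our model allows neither.

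Lagrange coded computing [7] and cross-subspace alignment [8] evaluate polynomials of degree $D$ with redundancy $O(D)$. Polynomial approximations of the sigmoid are used in [9]. Approximate codes for general functions appear in [10, 11]. Moradi, Akbarinodehi and Maddah-Ali [12] prove vanishing error for twice differentiable functions when the number of adversaries is $o(p)$. We know of no earlier one-round scheme that attains the fault-free rate for analytic gradients, in arbitrary dimension, with a constant Byzantine fraction.

Several of our tools are borrowed:

- The Cauchy encoding comes from [8].
- Shrinking inputs to suppress cross terms is the border-rank idea, used for coded matrix multiplication in [13].
- Noise-tolerant forms of Berlekamp–Welch decoding appear, for example, in [14].
- The allocation across degrees is multilevel Monte Carlo [15, 16].
- Lemma 2 combines Smolyak's lemma on optimal linear recovery [17] with an inequality of Bang [18].
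- The lower bound uses the second-moment method for mixtures [19].

What is new is the constant-redundancy scheme assembled from these tools, and the classification.

## 2 Problem Setup

The PS owns samples $x_1,\dots,x_n$ in the closed Euclidean unit ball $B\subset\mathbb R^s$. Labels count as coordinates of a sample. Fix the current model $w$, and let $g(x)=\nabla_w\ell(w;x)\in\mathbb R^d$. The PS wants to estimate $G$, where

$$G=\frac1n\sum_{i=1}^n g(x_i),\qquad \sigma^2=\frac1n\sum_{i=1}^n\|g(x_i)-G\|^2 .$$

**Smoothness classes.** Let $1\le\mu_1\le\mu_2\le\cdots$, and put $M_0=1$ and $M_k=\mu_1\cdots\mu_k$. The Denjoy–Carleman class $\mathcal G_\mu$ consists of the smooth maps $g:B\to\mathbb R^d$ with

$$\|\partial_v^k g(x)\|\le M_k\qquad\text{for all }x\in B,\ \|v\|\le1,\ k\ge0 .$$

The class is *quasi-analytic* if $\sum_k1/\mu_k=\infty$.

The *analytic* classes are those with $\mu_k=Ak$, where $A\ge1$. Any map that is real-analytic near $B$ lies in one of them after division by a constant. Examples include the gradients of logistic regression and of fixed networks with tanh or GELU activations. The Gevrey classes, with $\mu_k=Ak^a$ and $a>1$, are not quasi-analytic.

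**One-round schemes with Byzantine nodes.** The PS knows the data and $\mu$, and it learns about $g$ only through the nodes. It sends each node a list of at most $m$ points of $B$, which may be random and need not be samples. An honest node evaluates $g$ on its list and returns the values, or a prescribed function of them. The PS then outputs $\hat G$. Arithmetic at the PS is exact. We write $N=pm$.

Fix $\epsilon\in(0,1/2)$ and put $\gamma=1/2-\epsilon$. A set $Q$ of at most $\epsilon p$ nodes is Byzantine. Except in Corollary 5, it is chosen independently of the random choices of the PS. Its members collude, and their answers may depend on $g$ and on all the lists.

Let $\Delta_\mu(p,m)$ be the infimum of the numbers $\Delta$ with the following property. For all $s,d,n$ and every data set, some scheme satisfies $\mathbb P(\|\hat G-G\|\le\Delta)\ge0.9$ for every $g\in\mathcal G_\mu$, every $Q$ and every attack. The *optimal redundancy* is

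$$\mathcal R_\mu(p,m)=N\,\Delta_\mu(p,m)^2 .$$

A fault-free batch of size $b$ has error of order $b^{-1/2}$, so $\mathcal R_\mu$ counts evaluations per effective sample. For small $\epsilon$, the guarantee of [1] gives $\mathcal R_\mu=O(\log p)$.

## 3 Dilute: A Multilevel Framework for Coded Gradient Aggregation

Given a failure probability $\delta\in(0,1/2]$, set

$$r=\lceil2\gamma^{-2}\ln(p/\delta)\rceil,\qquad f=\lfloor(1-\gamma)r/2\rfloor,\qquad K=r-2f-1,\qquad U=\lfloor p/r\rfloor .$$

Then $\gamma r/2\le K<r$. The PS draws $U$ disjoint groups of $r$ nodes uniformly at random and keeps them throughout training. With probability at least $1-\delta$, no group has more than $f$ Byzantine members.

We first describe what one group computes, and then how the groups are combined. The proofs are in the appendix.

### 3.1 Filtering out the Byzantine Nodes of a Group

Let $g_k(x)=\partial_x^kg(0)/k!$ be the homogeneous Taylor term of degree $k$.

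> **Algorithm 1.** A coded group of degree $D$ and scale $h$.
>
> *Input:* $t$ batches $(x_{a,1},\dots,x_{a,m})$, for $a=1,\dots,t$, where $Dt+2f<r$.
>
> 1. Put $u_l(z)=h\sum_{a=1}^t x_{a,l}/(z+a)$. Send $u_1(i),\dots,u_m(i)$ to the $i$-th node of the group.
> 2. Receive $y_i$, which equals $\frac1m\sum_l g(u_l(i))$ if node $i$ is honest.
> 3. Fit $\hat c_0+\sum_{a=1}^t\sum_{k=1}^D\hat c_{a,k}(z+a)^{-k}$ to the points $(i,y_i)$, using the decoder of Lemma 7.
> 4. Return $\hat g_{a,0}=\hat c_0$ and $\hat g_{a,k}=h^{-k}\hat c_{a,k}$ for $1\le k\le D$.

Only Taylor terms of degree at least $k$ can produce a pole of order $k$ at $-a$. The term of degree $k$ contributes exactly $h^kg_k(x_{a,l})$, and all higher terms carry an extra factor of $h$. This gives the following guarantee.

**Theorem 1.** *There is a universal constant $c$ with the following property. Let $g\in\mathcal G_\mu$, let $D,t\ge1$ and $f\ge0$ satisfy $Dt+2f<r$, and put $H_D=(2D\mu_{D+1})^{cr}$. Suppose that $0<h\le1/H_D$, and that all but $f$ answers are within $h^{D+1}$ of their honest values. Then*

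$$\Big\|\hat g_{a,k}-\frac1m\sum_{l=1}^m g_k(x_{a,l})\Big\|\le H_D\,h\qquad(1\le a\le t,\ 0\le k\le D).$$

A group can therefore process $\lfloor K/D\rfloor$ batches, where a DETOX group processes one.

### 3.2 From Taylor Terms to Gradients

The Taylor series of $g$ at $0$ may diverge at the samples, so we reweight it. Let $\rho_D$ be the supremum of $|\varphi(1)|$ over smooth $\varphi:[0,1]\to\mathbb R$ such that $|\varphi^{(k)}|\le M_k$ for all $k$ and $\varphi^{(k)}(0)=0$ for all $k\le D$. The sequence $\rho_D$ is nonincreasing and lies in $(0,1]$.

**Lemma 2.** *There are numbers $\lambda_{D,k}$, depending only on $\mu$, with $|\lambda_{D,k}|\le2\,k!$, such that $P_D=\sum_{k=0}^D\lambda_{D,k}g_k$ satisfies $\|g-P_D\|\le\rho_D$ on $B$ for every $g\in\mathcal G_\mu$. Moreover, for integers $0\le k<D$,*

$$\sum_{k<j\le D}\frac1{\mu_j}\ge e\quad\Longrightarrow\quad\rho_D\le e^{-k}.$$

*In particular, $\rho_D\to0$ for every quasi-analytic class, and $\rho_D\le\exp(2-e^{-eA}D)$ when $\mu_k=Ak$.*

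We treat the $\lambda_{D,k}$ as constants stored at the PS.

Choose degrees $1\le D_0<\dots<D_J\le K$, and write $g=Y_0+\dots+Y_{J+1}$, where

$$Y_0=P_{D_0},\qquad Y_j=P_{D_j}-P_{D_{j-1}}\quad(1\le j\le J),\qquad Y_{J+1}=g-P_{D_J}.$$

Later terms cost more per sample. They are also smaller, so they need fewer samples.

Let $\bar\sigma\le1$ be a known upper bound on $\sigma$; the value $\bar\sigma=1$ is always valid. Put $D_{J+1}=K$ and

$$v_0=\bar\sigma+\rho_{D_0},\qquad v_j=2\rho_{D_{j-1}}\quad(1\le j\le J+1),$$

$$S=\sum_{j=0}^{J+1}v_j\sqrt{D_j},\qquad n_j=1+\Big\lfloor\frac{Uv_j\sqrt{D_j}}{4S}\Big\rfloor .$$

> **Algorithm 2.** Dilute: one iteration, with tolerance $\eta\in(0,1]$.
>
> Batches consist of $m$ samples, drawn independently and uniformly from the data. A coded group of degree $D$ uses the scale $h_D=\eta/(4r(D+1)!\,H_D)$.
>
> 1. For $j=0,\dots,J$, run $n_j$ coded groups of degree $D_j$, each on $\lfloor K/D_j\rfloor$ fresh batches. Combine their outputs with the weights $\lambda$ to estimate the mean of $Y_j$ over these batches.
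> 2. Draw $n_{J+1}$ more batches and give each to two groups. The first replicates the batch and takes a majority vote. The second is a coded group of degree $D_J$ with $t=1$. Subtract to estimate the mean of $Y_{J+1}$ over these batches.
> 3. Return the sum $\hat G$ of the $J+2$ estimates.

Honest answers may be rounded. We allow an error of $h_D^{D+1}$ in a coded group and $\eta/(6r)$ in a replicating group. In the latter, the vote selects an answer that lies within $\eta/(3r)$ of more than half of the answers.

## 4 Dilute Removes the Logarithmic Redundancy for Analytic Losses

Let $G^\circ$ be the sum, over $j$, of the exact mean of $Y_j$ on the samples drawn for level $j$. This vector does not depend on the adversary.

**Theorem 3.** *Let $g\in\mathcal G_\mu$ and $U\ge4(J+2)$, and put $V=32S^2/(\gamma N)$.*

1. *With probability at least $1-\delta$ over the groups, $\|\hat G-G^\circ\|\le\eta$ for all batches and all attacks.*
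2. *$\mathbb E\,G^\circ=G$ and $\mathbb E\|G^\circ-G\|^2\le V$.*
3. *If $\bar\sigma=1$, then $\|G^\circ-G\|\le\sqrt V\,\big(1+\sqrt{2\ln(1/\delta)}\big)$ with probability at least $1-\delta$.*

The event in part 1 depends only on the groups and on $Q$. It therefore covers every iteration at which the gradient map lies in $\mathcal G_\mu$.

For analytic classes, $S$ is bounded independently of $p$.

**Corollary 4.** *Let $\mu_k=Ak$, $p\ge p_0(A,\epsilon)$, $m\ge1$ and $e^{-\sqrt p}\le\delta\le1/2$. The parameters of Dilute can be chosen so that, with probability at least $1-2\delta$,*

$$\|\hat G-G\|\le C\sqrt{\frac{e^{eA}\ln(1/\delta)}{\gamma N}},$$

*where $C$ is universal. For fixed $A$ and $\epsilon$, and $\delta\ge1/p$, the answers need $O(\log N)$ bits of accuracy on average over the nodes, and $O(\log N\,(\log\log p)^2)$ bits at most.*

*Alternatively, if $D_0=\lceil e^{eA}(2+\ln(1/\bar\sigma))\rceil\le K$, the degrees can be chosen so that $V\le C\bar\sigma^2D_0/(\gamma N)$.*

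**Improved accuracy.** On the same budget, the guarantee of DETOX is of order $\sigma\sqrt{\ln p\,\ln(1/\delta)/N}$. The first bound of Corollary 4 has no factor $\ln p$. The second keeps the dependence on the variance and replaces $\ln p$ by a multiple of $\ln(e/\bar\sigma)$.

**Cost at the server.** Decoding takes $O(prd+pr^2)$ arithmetic operations, which is nearly linear in $p$ when $\delta\ge1/p$. Forming one synthetic input takes $O(rs)$ operations.

**Stronger adversaries.** The random groups keep the precision low, but for analytic classes they are not needed for robustness.

**Corollary 5.** *Let $\mu_k=Ak$, and let $J$ be the least integer with $2^J\ge e^{eA}(2+\ln N)$. Suppose that $2^J\le\gamma p$ and $m\ge2(J+1)$, and that honest answers are exact. There is a one-round scheme, with $J+1$ vectors per node, that satisfies the displayed bound of Corollary 4 with probability at least $1-\delta$ for every $\delta\in(0,1/2]$. This holds even if $Q$ is chosen after all the lists are revealed.*

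## 5 Quasi-Analyticity Decides Whether DETOX Can Be Improved

**Theorem 6.** *Fix $\epsilon\in(0,1/2)$. Parts 1–3 hold for fixed $\mu$ as $p\to\infty$, uniformly in $m\ge1$.*

1. *If $\sum_k1/\mu_k<\infty$, then $\mathcal R_\mu(p,m)=\Theta(\ln p)$.*
2. *If $\sum_k1/\mu_k=\infty$, then $\mathcal R_\mu(p,m)=o(\ln p)$.*
3. *If $\sum_{\ln D<k\le D}1/\mu_k\ge e$ for all large $D$, then $\mathcal R_\mu(p,m)=\Theta(1)$. This includes $\mu_k=Ak$ and $\mu_k=Ak\ln(k+e)$.*
4. *For every function $\nu(p)=o(\ln p)$, there is a quasi-analytic $\mu$ with $\mathcal R_\mu(p,1)\ge\nu(p)$ for infinitely many $p$.*

The lower bounds allow arbitrary encodings, overlapping assignments and unlimited communication. The lower bound in part 3 holds even without Byzantine nodes. For those classes, Dilute is therefore within a constant factor of every fault-free scheme.

Two variants of part 1 follow from the same proof. The bound $\Omega(\ln p)$ holds when $g$ ranges over one-hidden-layer ReLU networks bounded by $1$. It also holds for every class $\mathcal G_\mu$ if the lists may contain only true samples. Both the smoothness and the synthetic inputs are thus needed to improve on DETOX.

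## 6 Conclusion

Among Denjoy–Carleman classes, the logarithmic redundancy of DETOX is optimal for one-round black-box schemes exactly when the class is not quasi-analytic. For analytic classes, constant redundancy suffices. We do not know whether the factor $e^{eA}$ can be made polynomial in $A$. The exact redundancy of quasi-analytic classes outside part 3 of Theorem 6 also remains open.

## A Proofs

### A.1 Proof of Theorem 1

We first give the decoder. Write $[r]=\{1,\dots,r\}$.

**Lemma 7.** *Let $\Phi(z)=c_0+\sum_{a=1}^t\sum_{k=1}^Dc_{a,k}(z+a)^{-k}$ have coefficients in $\mathbb R^d$, where $Dt+2f<r$. Suppose that $\|y_i-\Phi(i)\|\le\tau$ for all but $f$ indices $i\in[r]$. Then every coefficient can be computed from $y_1,\dots,y_r$ to within $(2D)^{c_1r}\tau$, where $c_1$ is universal. This takes $O(r^2d+r^3)$ operations in total.*

*Proof.* Put $\Lambda=e^{6r}$. Suppose that a polynomial $W$ of degree less than $k$ has norm at most $1$ at $k$ points of $[r]$. For complex $|z|\le2r$, the Lagrange formula gives

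$$\|W(z)\|\le\sum_{i=1}^k\frac{(3r)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(6r)^{k-1}}{(k-1)!}\le\Lambda. \tag{1}$$

*Clearing denominators.* Let $\omega(z)=\prod_{a=1}^t((z+a)/t)^D$. For $i\in[r]$,

$$0<\omega(i)\le(2D)^{Dt}\Big(\frac r{Dt}\Big)^{Dt}\le(2eD)^r .$$

On the circle $\Gamma_a=\{z:|z+a|=1/2\}$,

$$\prod_{b=1}^t|z+b|\ge2^{-t}(a-1)!\,(t-a)!\ge8^{-t}\,t!\ge\Big(\frac t{8e}\Big)^t,$$

so $|\omega|\ge(8e)^{-r}$ there.

The function $W=\omega\Phi$ is a polynomial of degree at most $Dt$. Put $y_i'=\omega(i)y_i$ and $\tau'=(2eD)^r\tau$. Then $\|y_i'-W(i)\|\le\tau'$ outside some set $F$ of exactly $f$ indices.

*The decoder.* Minimize $\sum_i\|E(i)y_i'-Z(i)\|^2$. Here $E$ ranges over scalar polynomials of degree $f$ with leading coefficient $1/f!$, and $Z$ over vector polynomials of degree at most $Dt+f$. Let $\hat W$ interpolate the $y_i'$ at the $Dt+1$ indices where $|E(i)|$ is largest. Output the partial-fraction coefficients of $\hat W/\omega$.

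After $Z$ is eliminated, the least-squares problem depends only on the Gram matrix of the $y_i'$. The remaining steps apply matrices of size at most $r\times r$ to each coordinate. This gives the operation count.

*Analysis.* Let $E_{\max}=\max_{i\in[r]}|E(i)|$. The $f$-th finite difference of $E$ equals $1$, so $E_{\max}\ge2^{-f}$.

The pair $E^*(z)=\prod_{i\in F}(z-i)/f!$ and $Z^*=E^*W$ is feasible, and $|E^*|\le e^r$ on $[r]$. Every residual of the minimizer therefore satisfies

$$\|E(i)y_i'-Z(i)\|\le\sqrt r\,e^r\tau'\le\Lambda E_{\max}\tau' .$$

It follows that $Z-EW$ has norm at most $2\Lambda E_{\max}\tau'$ at the $r-f\ge Dt+f+1$ indices outside $F$. By (1), its norm is at most $2\Lambda^2E_{\max}\tau'$ on all of $[r]$. Hence

$$|E(i)|\,\|y_i'-W(i)\|\le3\Lambda^2E_{\max}\tau'\qquad(i\in[r]).$$

Applying (1) to $E$ shows that at most $f$ indices have $|E(i)|<E_{\max}/\Lambda$. Since $Dt+1\le r-f$, none of them is selected. Each selected index thus has $\|y_i'-W(i)\|\le3\Lambda^3\tau'$.

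By (1) again, $\|\hat W/\omega-\Phi\|\le3(8e)^r\Lambda^4\tau'$ on every $\Gamma_a$. Cauchy's formula gives the same bound on the error in each $c_{a,k}$. Evaluating at $z=-1/2\in\Gamma_1$ then bounds the error in $c_0$ by $1+r2^r$ times this quantity. Both bounds are at most $(2D)^{c_1r}\tau$. ∎

We now prove the theorem. Write $\bar\mu=\mu_{D+1}$. For $c$ large enough, $2e\bar\mu rh\le1/2$. In particular $\|u_l(i)\|\le rh\le1$, so all inputs lie in $B$.

Let $\check g_k$ be the symmetric $k$-linear form of $g_k$. For $k\le D$, polarization bounds its norm by $(k^k/k!)(M_k/k!)\le(e\bar\mu)^k$. Define $\Phi(z)=\frac1m\sum_l\sum_{k=0}^Dg_k(u_l(z))$. We have

$$g_k(u_l(z))=h^k\sum_{a_1,\dots,a_k}\frac{\check g_k(x_{a_1,l},\dots,x_{a_k,l})}{(z+a_1)\cdots(z+a_k)}. \tag{2}$$

So $\Phi$ has the form required by Lemma 7, with $c_0=g(0)$. By Taylor's theorem, all but $f$ answers lie within $\tau=2(\bar\mu rh)^{D+1}$ of $\Phi(i)$, including the rounding error.

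Now fix $k\ge1$ and consider $c_{a,k}$. By (2), terms of degree less than $k$ contribute nothing, and the term of degree $k$ contributes $h^k\frac1m\sum_lg_k(x_{a,l})$. A term of degree $k'>k$ has norm at most $(2e\bar\mu rh)^{k'}$ on $\Gamma_a$, so by Cauchy's formula it contributes at most that much. Summing the geometric series and adding the decoding error gives

$$\Big\|\hat g_{a,k}-\frac1m\sum_lg_k(x_{a,l})\Big\|\le2h(2e\bar\mu r)^{D+1}+2h(2D)^{c_1r}(\bar\mu r)^{D+1}.$$

This also holds for $k=0$. Finally, $D+1\le r$ and $r^{D+1}\le e^r(D+1)!\le(2eD)^r$. The right side is therefore at most $H_Dh$ for a universal $c$. ∎

### A.2 Proof of Lemma 2

Let $X$ be the space of smooth functions on $[0,1]$ for which the norm $\sup_k\|\varphi^{(k)}\|_\infty/M_k$ is finite. Let $X_D$ be the subspace on which $\varphi^{(k)}(0)=0$ for all $k\le D$.

Evaluation at $1$ has norm $\rho_D$ on $X_D$. By Hahn–Banach, it extends to a functional $T$ on $X$ with the same norm. The functional $\varphi\mapsto\varphi(1)-T\varphi$ vanishes on $X_D$, so it is a linear combination of the $D+1$ functionals that define $X_D$. Thus there are numbers $\lambda_{D,k}$ with

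$$\Big|\varphi(1)-\sum_{k=0}^D\lambda_{D,k}\frac{\varphi^{(k)}(0)}{k!}\Big|\le\rho_D\qquad\text{whenever }\|\varphi\|_X\le1 .$$

Taking $\varphi(z)=\langle y,g(zx)\rangle$ for unit vectors $y$ gives $\|g(x)-P_D(x)\|\le\rho_D$. Taking $\varphi(z)=z^k/k!$ gives $|1-\lambda_{D,k}|\le k!$.

For the second claim we use Bang's inequality [18, Lemma 2.1]. If $\|\varphi\|_X\le1$ and $\mathcal B(z)=\max_{k\ge0}|\varphi^{(k)}(z)|/(e^kM_k)$, then for every integer $j\ge1$ and all $z,z'\in[0,1]$,

$$\mathcal B(z')\le\max\{\mathcal B(z),e^{-j}\}\exp(e\mu_j|z'-z|).$$

If also $\varphi\in X_D$, then $\mathcal B(0)\le e^{-D}$. A step of length at most $1/(e\mu_j)$ turns the bound $e^{-j}$ into $e^{-(j-1)}$. Under the hypothesis, the steps $j=D,D-1,\dots,k+1$ cover $[0,1]$. Hence $|\varphi(1)|\le\mathcal B(1)\le e^{-k}$.

For $\mu_j=Aj$, take $k=\lfloor(D+1)e^{-eA}\rfloor-1\ge e^{-eA}D-2$. If $k\ge0$, the sum is at least $A^{-1}\ln\frac{D+1}{k+1}\ge e$. If $k<0$, the claimed bound exceeds $1$ and holds trivially. ∎

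### A.3 Proof of Theorem 3

The algorithm uses at most $2\sum_jn_j\le2(J+2)+U/2\le U$ groups.

**(1):** We have $(1-\gamma)/2-\epsilon=\gamma/2$. By Hoeffding's inequality for sampling without replacement, a given group has more than $f$ Byzantine members with probability at most $e^{-\gamma^2r/2}\le\delta/p$. With probability at least $1-\delta$, no group does. Assume this event.

Lemma 2 gives $\sum_k|\lambda_{D,k}|\le2(D+1)!$. By Theorem 1, each level $j\le J$ is then computed to within $4(D_j+1)!\,H_{D_j}h_{D_j}=\eta/r$.

At level $J+1$, the coded groups contribute an error of at most $\eta/(2r)$. In a replicating group, the honest nodes form a majority. Every honest answer therefore qualifies in the vote, and every qualifying answer is within $\eta/(3r)$ of an honest one. The vote has error at most $\eta/(2r)$.

There are $J+2\le K+1\le r$ levels, so the total error is at most $\eta$.

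**(2):** Unbiasedness follows from $\sum_jY_j=g$. For a uniform sample, $Y_j$ has variance at most $v_j^2$, by Lemma 2 and the triangle inequality.

Level $j$ uses $b_j=n_j\lfloor K/D_j\rfloor m$ samples. Since $U\ge p/(2r)$ and $K\ge\gamma r/2$,

$$b_j\ge\frac{Uv_j\sqrt{D_j}}{4S}\cdot\frac K{2D_j}\cdot m\ge\frac{\gamma Nv_j}{32S\sqrt{D_j}} .$$

The samples are independent, so $\mathbb E\|G^\circ-G\|^2\le\sum_jv_j^2/b_j\le V$.

**(3):** If $\bar\sigma=1$, then $\|Y_j\|\le v_j$ on $B$ for every $j$. Changing one sample of level $j$ changes $\|G^\circ-G\|$ by at most $2v_j/b_j$. The squares of these differences sum to at most $4V$, and $\mathbb E\|G^\circ-G\|\le\sqrt V$. McDiarmid's inequality completes the proof. ∎

### A.4 Proof of Corollary 4

Put $\theta=e^{-eA}$, $\eta=1/N$, $\bar\sigma=1$ and $D_j=2^j$ for $j\le J$. Let $J$ be least with $\exp(2-\theta2^J)\le1/K$.

For fixed $A$ and $\epsilon$, we have $D_J=O(\log K)$ and $r=O(\sqrt p)$. So $D_J\le K$ and $U\ge4(J+2)$ when $p$ is large. By Lemma 2,

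$$S\le2+2\sum_{j\ge1}2^{j/2}\exp(2-\theta2^{j-1})+\frac2{\sqrt K}=O(\theta^{-1/2}),$$

with a universal constant. Theorem 3 gives the error bound.

If $\delta\ge1/p$, then $r=O(\log p)$. A node in a coded group of degree $D$ needs

$$(D+1)\log_2(1/h_D)=O\big(D\log(2D)\log N\big)$$

bits, and a replicating node needs $O(\log N)$. Since $D_J=O(\log\log p)$, the bound on the maximum follows.

Because $S\ge1$, level $j$ uses a fraction at most $2/U+v_j\sqrt{D_j}$ of the nodes. For $j\le J$, the second term decays exponentially in $D_j$. For $j=J+1$, it is at most $2/\sqrt K$, while the degree used is $D_J=O(\log K)$. The terms $2/U$ are negligible. The average is therefore $O(\log N)$.

For the last claim, take $D_j=2^jD_0$, with $J$ largest such that $D_J\le K$. Then $K<2D_J$, and Lemma 2 gives $\rho_{D_j}\le\bar\sigma\exp(2-2^{j+1})$. Hence

$$S\le2\bar\sigma\sqrt{D_0}+\sum_{j=0}^J2\rho_{D_j}\sqrt{2D_j}=O\big(\bar\sigma\sqrt{D_0}\big).\qquad∎$$

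### A.5 Proof of Corollary 5

Use a single group, with $r=p$, $f=\lfloor\epsilon p\rfloor$ and $K=p-2f-1\ge\gamma p$. Take $\bar\sigma=1$, $\eta=1/N$ and $D_j=2^j$. Omit the last level, which introduces a bias of at most $\rho_{D_J}\le1/N$.

Let $S=\sum_{j\le J}v_j\sqrt{D_j}$, which is $O(e^{eA/2})$ as above. At level $j$, run Algorithm 1 on $\lfloor K/D_j\rfloor$ batches of size

$$m_j=1+\big\lfloor mv_j\sqrt{D_j}/(2S)\big\rfloor .$$

The load per node is $\sum_jm_j\le J+1+m/2\le m$.

Theorem 1 is deterministic. The total decoding error is therefore at most $\eta$ for every $Q$ and every attack. Level $j$ uses $b_j\ge\gamma Nv_j/(4S\sqrt{D_j})$ samples, so $\sum_jv_j^2/b_j\le4S^2/(\gamma N)$. The sampling error does not depend on $Q$, and it is bounded as in part 3 of Theorem 3. ∎

### A.6 Proof of Theorem 6

#### Upper bounds

Apply Theorem 3 with $\delta=0.05$, $\eta=1/N$ and $\bar\sigma=1$. It gives $\mathcal R_\mu=O(S^2)$, with $K=\Theta(\ln p)$.

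For parts 1 and 2, take $J=0$ and $D_0=\lfloor\sqrt K\rfloor$. Then $S\le2K^{1/4}+2\rho_{D_0}\sqrt K$. So $S^2=O(K)$ always, and $S^2=o(K)$ for a quasi-analytic class.

For part 3, Lemma 2 with $k=\lfloor\ln D\rfloor$ gives $\rho_D\le e/D$ for large $D$. Take $J=\lfloor\log_2K\rfloor$ and $D_j=2^j$ for $j\le J$. Then $S\le2+2\sum_{j\ge0}\rho_{2^j}2^{(j+1)/2}<\infty$.

#### The lower bound in part 3

Let $Q=\emptyset$ and $s=n=2N$, and let the samples be the standard basis vectors. Identify $\mathbb R^d$ with the $n\times n$ matrices. Put $g(x)=\frac12\mathcal O(xx^\top)$, where $\mathcal O$ is a Haar-random orthogonal map of this space. Then $g\in\mathcal G_\mu$ and $G=\mathcal O(I)/(2n)$.

Fix the random choices of the PS. Let $\Pi$ be the projection onto the orthogonal complement of the span of all queried points. Its rank is at least $N$. Let $\Xi$ be the reflection of matrix space in the hyperplane orthogonal to $\Pi$. It fixes $xx^\top$ for every queried $x$, and it sends $I$ to $I-2\Pi$.

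The maps $\mathcal O$ and $\mathcal O\Xi$ have the same law and give the same answers. Their targets differ by $\|\Pi\|_F/n\ge1/(2\sqrt N)$. The error is thus at least $1/(4\sqrt N)$ with probability at least $1/2$, and $\mathcal R_\mu\ge1/16$.

#### The lower bound in part 1

*The functions.* We use the classical construction of a smooth step [20]. Since $\sum_k1/\mu_k<\infty$, there is $a_0>0$ such that the numbers $a_k=\min\{a_0,2/\mu_k\}$, for $k\ge1$, sum to at most $1/4$. Let $\Psi$ be the distribution function of $3/4$ plus a sum of independent uniform variables on the intervals $[0,a_k]$.

Convolution with a uniform density turns a derivative into a difference quotient. Therefore

$$|\Psi^{(k)}|\le\prod_{j=1}^k\frac2{a_j}\le\frac{M_k}\kappa,\qquad\text{where}\quad\frac1\kappa=\prod_{j\ge1}\max\Big\{1,\frac2{a_0\mu_j}\Big\}<\infty .$$

So $\psi=\kappa\Psi$ vanishes on $(-\infty,3/4]$, has $\psi(1)=\kappa$, and satisfies $|\psi^{(k)}|\le M_k$.

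Let the samples be the standard basis of $\mathbb R^n$, and let $d=1$. For $\xi\in\{\pm1\}^n$, put

$$g_\xi(x)=\sum_{i=1}^n\xi_i\,\psi(x^{(i)}),$$

where $x^{(i)}$ is the $i$-th coordinate of $x$. A point of $B$ has at most one coordinate that is at least $3/4$. Hence $g_\xi\in\mathcal G_\mu$. Its target is $\kappa\bar\xi$, where $\bar\xi$ is the average of the $\xi_i$.

*Two experiments.* Put

$$\alpha=\frac\epsilon2,\qquad L=\frac{\ln p}{8\ln(1/\alpha)},\qquad\beta=\sqrt{\frac L{4N}},$$

so that $\alpha^{-L}=p^{1/8}$.

Fix the random choices of the PS. Let $T_i$ be the set of nodes whose list contains a point with $x^{(i)}>3/4$. Each node lies in at most $m$ of these sets. Call $i$ *light* if $1\le|T_i|\le L$, and *heavy* if $|T_i|>L$. At most $N/L$ indices are heavy.

- **Experiment 0.** The signs $\xi_i$ are independent and uniform, $Q=\emptyset$, and $\xi'=\xi$.
- **Experiment 1.** The signs are independent with mean $\beta$, and each node joins $Q$ independently with probability $\alpha$. For each light $i$ with $T_i\subseteq Q$, the adversary draws a new sign $\xi_i'$ with mean $\beta(1-\alpha^{-|T_i|})$. For all other $i$, it sets $\xi_i'=\xi_i$. Byzantine nodes answer according to $g_{\xi'}$.

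The new signs are well defined for large $p$, since $\beta p^{1/8}\to0$. An honest node lies in no set $T_i$ whose sign was redrawn, so its answers also agree with $g_{\xi'}$. In both experiments, the answers are therefore the same function of the light and heavy coordinates of $\xi'$.

*The experiments are close.* In Experiment 1, these coordinates are independent given $Q$. Their means are

$$\theta_i(Q)=\begin{cases}\beta,&i\text{ heavy},\\ \beta\big(1-\alpha^{-|T_i|}\mathbf 1\{T_i\subseteq Q\}\big),&i\text{ light}.\end{cases}$$

Let $Q'$ be an independent copy of $Q$. The $\chi^2$-divergence of their law from the uniform law satisfies

$$1+\chi^2=\mathbb E\prod_i\big(1+\theta_i(Q)\theta_i(Q')\big)\le e^{\beta^2N/L}\,\mathbb E\,e^{Z},\qquad Z=\sum_{i\text{ light}}\theta_i(Q)\theta_i(Q').$$

Given $Q'$, the variable $Z$ has mean zero. Changing the membership of one node in $Q$ changes $Z$ by at most $m\beta^2p^{1/4}=Lp^{-3/4}/4$. The bounded-differences estimate for moment generating functions gives

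$$\mathbb E\,e^Z\le\exp\big(L^2p^{-1/2}/128\big).$$

Hence $\chi^2\le e^{1/4}-1+o(1)$. For $p\ge p_1(\epsilon)$, the total variation distance between the answers is at most $\frac12\sqrt{\chi^2}\le0.3$. This holds for every outcome of the random choices of the PS, so it also holds for the laws of $\hat G$.

*An accurate scheme would separate them.* Take $n$ so large that $|\bar\xi-\mathbb E\bar\xi|\le\beta/8$ with probability at least $0.99$ in both experiments. Enlarge $p_1$ so that $\mathbb P(|Q|>\epsilon p)\le0.01$.

The pair $(\xi,Q)$ is independent of the random choices of the PS. The guarantee of a scheme therefore applies given $(\xi,Q)$, whenever $|Q|\le\epsilon p$.

Suppose that a scheme has accuracy $\kappa\beta/4$. Then the event $\hat G>\kappa\beta/2$ has probability at most $0.11$ in Experiment 0 and at least $0.88$ in Experiment 1. This contradicts the bound $0.3$. We conclude that

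$$\mathcal R_\mu(p,m)\ge\frac{\kappa^2L}{64}=\frac{\kappa^2\ln p}{512\ln(2/\epsilon)}\qquad(p\ge p_1(\epsilon)).$$

For the two variants in Section 5, use $\psi(z)=\max\{4z-3,0\}$ and $\psi(z)=z^2/2$, respectively. In the second case $g_\xi$ lies in every class $\mathcal G_\mu$, and a query at a true sample still involves only one sign.

#### Part 4

**Claim.** *Let $\sum_k1/\mu_k<\infty$ and $p\ge p_1(\epsilon)$, and fix $m$. There is $k_0$ such that every sequence $\mu'$ that agrees with $\mu$ up to index $k_0$ has $\mathcal R_{\mu'}(p,m)\ge\kappa^2L/256$.*

To prove this, we replace $g_\xi$ by a polynomial and hide the difference under a random mask. Keep $n$, $\beta$, $\psi$ and the two experiments from part 1.

Let $\pi(x)=\sum_i\pi_i(x^{(i)})$, where each $\pi_i$ is a polynomial of degree less than $N$. All $nN$ coefficients are independent and uniform on $[-a,a]$. Choose $a>0$ so small that $\pi$ and all its derivatives in unit directions are always bounded by $\kappa\beta/100$ on $B$.

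Let $\tilde\psi$ be a Bernstein polynomial of $\psi$ on $[-1,1]$. Bernstein operators do not increase the supremum of any derivative, and they converge in $C^N$ for smooth functions [21]. So $|\tilde\psi^{(k)}|\le M_k$ for all $k$, and we can make $\zeta=\max_{k\le N}\|\tilde\psi^{(k)}-\psi^{(k)}\|_\infty$ as small as we wish. We require

$$n\zeta\le\kappa\beta/100,\qquad nN2^N\zeta/a\le0.01 .$$

Define

$$\tilde g(x)=\frac12\sum_i\xi_i\tilde\psi(x^{(i)})+\pi(x).$$

For $k\ge2$, the bound $\sum_i|v^{(i)}|^k\le1$ gives $|\partial_v^k\tilde g|\le M_k/2+\kappa\beta/100\le M_k$. For $k\le1$, comparison with $g_\xi/2$ gives $|\partial_v^k\tilde g|\le M_k/2+\kappa\beta/50\le M_k$. All derivatives of order above $k_0=\max\{N,\deg\tilde\psi\}$ vanish. Thus $\tilde g\in\mathcal G_{\mu'}$. Its target is within $\kappa\beta/50$ of $\kappa\bar\xi/2$.

Let the Byzantine nodes answer according to $\tilde g+\frac12(g_{\xi'}-g_\xi)$. Then all answers, honest or not, are values of

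$$\frac12g_{\xi'}(x)+\pi(x)+\frac12\sum_i\xi_i(\tilde\psi-\psi)(x^{(i)}).$$

For each $i$, interpolate $\tilde\psi-\psi$ at the distinct values of $x^{(i)}$ among the queried points. The interpolant has degree less than $N$. By Newton's formula, its coefficients are at most $2^N\zeta$ in absolute value, wherever the points lie.

On the queried points, the last sum therefore acts as a shift of the coefficients of $\pi$. This shift changes their law by at most $nN2^N\zeta/a\le0.01$ in total variation. The mask is independent of everything else, so the two experiments are now at distance at most $0.32$.

Suppose that a scheme has accuracy $\kappa\beta/8$. Then the event $\hat G>\kappa\beta/4$ has probability at most $0.11$ in Experiment 0 and at least $0.88$ in Experiment 1. This contradiction proves the Claim.

We now construct $\mu$ in stages, starting from $\mu_1=1$. At stage $l$, a finite prefix has been fixed, and we proceed as follows.

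1. Repeat the last term of the prefix until the sum of reciprocals has grown by at least $1$.
2. Complete the result to a nondecreasing sequence with summable reciprocals. Let $\kappa_l>0$ be its constant from part 1.
3. Choose $p^{(l)}\ge\max\{l,p_1(\epsilon)\}$ so large that $\kappa_l^2L/256\ge\nu(p^{(l)})$, with $L$ evaluated at $p^{(l)}$. This is possible because $\nu(p)=o(\ln p)$.
4. Fix the terms from step 1 and all terms up to the index $k_0$ that the Claim gives for $p=p^{(l)}$ and $m=1$.

The limiting sequence has $\sum_k1/\mu_k=\infty$. By the Claim, $\mathcal R_\mu(p^{(l)},1)\ge\nu(p^{(l)})$ for every $l$. ∎
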